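# A Short Convergence Proof for Morrison-type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the convergence theorems of Kurcyusz and Majchrzak for three Morrison-type algorithms with exactly solved subproblems. Neither the Everett theorem nor convex duality is used. In the differentiable case we keep the original conditions on the penalty functions, the gradients and the starting value, and remove both topological assumptions on the constraint sets.

## 1. Introduction

Morrison [8] proposed in 1968 to treat constrained minimization as a sequence of least-squares problems. For the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0,\qquad\text{where } g\ge 0, \tag{1}$$

one minimizes $(f(x)-M)^2+g(x)^2$, revises the lower estimate $M$ of the optimal value, and repeats. Kowalik, Osborne and Ryan [6] studied a tangent rule for revising $M$. Related later work includes level-set methods for convex problems [1, 3] and least-squares methods with decreasing targets [2]. These use different subproblems or updates.

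Kurcyusz and Majchrzak [7], building on work of Grossman and Grzegórski described there, considered the functional

$$I(x,M)=\psi(f(x)-M)+\mu(g(x)) \tag{2}$$

and allowed $\psi$ and $\mu$ to change between iterations. Their main result, Theorems 4–6 of [7], is the convergence of three updating rules, called A, B and C. We know of no other proof in this generality.

For rules A and C, their proof first establishes an Everett theorem (cf. [4]): under two topological assumptions, a minimizer of (2) solves a perturbed version of (1). The convex case then passes through a multiplier theorem and a subsequence argument. Rule C also needs the identification of Kuhn–Tucker vectors with subgradients of the value function.

The present paper replaces this chain by two direct arguments.

* **Convex problems.** We compare the minimizer with points on a segment leading to a feasible point. This gives one inequality, from which the convergence of both A and C is read off.
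* **Differentiable problems.** Under the gradient conditions of [7], a failure of rule A from a close starting value would produce infinitely many uniformly separated numbers in a bounded interval. No topological assumption on the constraint sets is needed.

Theorems 1–3 below contain Theorems 4–6 of [7], respectively. Theorem 6 of [7] does not list its hypothesis (H3), that $\psi,\mu$ are convex and differentiable. Its proof uses (H3), and Example 1 shows that the statement is false without it, so we state it explicitly. Section 4, which the convergence proofs do not use, recovers the Everett and multiplier theorems.

Several ingredients are not new. The argument for rule B is Morrison's, as adapted in [7], and is included for completeness. Inequality (4) is inequality (24) of [7], with a shorter derivation. The stationarity equation used for Theorem 2 is also from [7]. The monotonicity in that proof is the usual descent property of alternating minimization, and the contradiction between separation and boundedness is familiar from cutting-plane methods [5].

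## 2. Two Properties of the Functional

Let $f,g$ be real functions on a set $X$, with $g\ge0$. Put

$$X_\gamma=\{x: g(x)\le\gamma\},\qquad \hat f(\gamma)=\inf_{X_\gamma}f,\qquad v=\hat f(0),$$

and suppose $X_0\neq\varnothing$. The hypotheses on $\psi:\mathbb R\to\mathbb R_+$ and $\mu:\mathbb R_+\to\mathbb R_+$ are those of [7].

(H1) On $\mathbb R_+$, both functions are strictly increasing, and each tends to $0$ if and only if its argument does. In particular, $\psi(0)=\mu(0)=0$.

(H2) $\psi$ is even.

(H3) Both functions are convex and differentiable.

We always assume (H1) and (H2), and invoke (H3) by name. In this section $\bar x$ minimizes $I(\cdot,M)$ over $X$, and $\bar f=f(\bar x)$, $\bar g=g(\bar x)$.

**LEMMA 1.** *If $g(x)\le\bar g$, then*

$$|\bar f-M|\le|f(x)-M|. \tag{3}$$

*In particular, $M\le v$ implies $\bar f\le v$.*

*Proof.* If (3) failed, we would have $I(x,M)<I(\bar x,M)$. For $M\le v$ and $x\in X_0$, (3) gives $\bar f\le f(x)$. ∎

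**LEMMA 2.** *Assume (H3). Let $f,g$ be convex and continuous on a topological vector space $X$, and let $M\le v$. Then*

$$\mu'(\bar g)\,\bar g\le\psi'(\bar f-M)\,(v-\bar f). \tag{4}$$

*Moreover $\bar f\ge M$, and $\psi'(\bar f-M)>0$ if $\bar g>0$.*

*Proof.* Take $z\in X_0$ and $t\in[0,1]$, and put $\varphi_t=(1-t)\bar f+tf(z)$. By convexity and Lemma 1,

$$f((1-t)\bar x+tz)\le\varphi_t\le f(z).$$

So $f$ takes the value $\varphi_t$ at some point $y=(1-s)\bar x+sz$ with $t\le s\le1$. At this point $g(y)\le(1-t)\bar g$. Hence

$$I(\bar x,M)\le I(y,M)\le\psi(\varphi_t-M)+\mu((1-t)\bar g).$$

The outer terms agree at $t=0$, so the last expression has a nonnegative right derivative there:

$$\psi'(\bar f-M)(f(z)-\bar f)-\mu'(\bar g)\bar g\ge0.$$

Letting $f(z)\to v$ gives (4).

If $\bar g>0$, the left side of (4) is positive. Since $v-\bar f\ge0$, we get $\psi'(\bar f-M)>0$, and so $\bar f>M$. If $\bar g=0$, then $\bar f\ge v\ge M$. ∎

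## 3. Convergence

Let $I_k$ be the functional (2) formed from functions $\psi_k,\mu_k$ that satisfy (H1), (H2) and

(H4) $\psi_{k+1}\le\psi_k$ and $\mu_{k+1}\ge\mu_k$.

Start from a real number $M_0\le v$. As in [7], we assume that $I_k(\cdot,M_k)$ attains its minimum, and let $x_k$ be any minimizer. Write

$$f_k=f(x_k),\quad g_k=g(x_k),\quad \delta_k=f_k-M_k,\quad d_k=I_k(x_k,M_k).$$

The three rules are as follows.

**Algorithm A.** $M_{k+1}=f_k$.

**Algorithm B.** $M_{k+1}=M_k+\psi_k^{-1}(d_k)$, with the inverse taken on $\mathbb R_+$.

**Algorithm C**, under (H3). $M_{k+1}=f_k+\mu_k'(g_k)g_k/\psi_k'(\delta_k)$.

Rule B presupposes that $d_k$ is a value of $\psi_k$, which is automatic for continuous $\psi_k$. In rule C the quotient is read as $0$ when $g_k=0$.

We say that an algorithm *converges* if $g_k\to0$ and, provided $\hat f$ is lower semicontinuous at $0$, also $f_k\to v$. It suffices to prove that $M_k\le v$ for all $k$ and that $g_k\to0$, because Lemma 1 then gives $\hat f(g_k)\le f_k\le v$.

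Under (H3), convexity and (H4) give bounds on the slopes that are uniform in $k$:

$$t\mu_k'(t)\ge\mu_0(t)\quad(t\ge0),\qquad |\psi_k'(t)|\le\omega(t)\quad(t\in\mathbb R), \tag{5}$$

where $\omega(t)=\psi_0(2t)/|t|$ and $\omega(0)=0$. Indeed, for $t>0$ we have $t\mu_k'(t)\ge\mu_k(t)$ and $0\le t\psi_k'(t)\le\psi_k(2t)-\psi_k(t)$. Since $\psi_0(0)=\psi_0'(0)=0$, we have $\omega(t)\to0$ as $t\to0$.

**THEOREM 1.** *Algorithm B converges.*

*Proof.* Put $\Delta_k=M_{k+1}-M_k\ge0$. If $M_k\le v$, then $\psi_k(\Delta_k)=d_k\le\psi_k(f(z)-M_k)$ for every $z\in X_0$, so $M_{k+1}\le v$. Thus $(M_k)$ is monotone and bounded, and $\Delta_k\to0$. Therefore

$$\mu_0(g_k)\le d_k\le\psi_0(\Delta_k)\to0.\qquad ∎$$

**THEOREM 2.** *Assume (H3) for all $k$, and let $f,g$ be Gateaux differentiable on a normed space $X$. Suppose that, for some $\gamma_0>0$,*

* *$\|f'\|$ is bounded on $X_{\gamma_0}$, and*
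* *$g(y_n)\to0$ whenever $y_n\in X_{\gamma_0}$ and $\|g'(y_n)\|\to0$.*

*Then Algorithm A converges for every $M_0\le v$ sufficiently close to $v$.*

*Proof.* Lemma 1 gives $M_k\le v$ by induction. The sequence $(g_k)$ is nonincreasing, because $M_{k+1}=f_k$ and so

$$\mu_{k+1}(g_{k+1})\le I_{k+1}(x_k,M_{k+1})=\mu_{k+1}(g_k).$$

Choose $\gamma_1\in(0,\gamma_0]$ with $\hat f(\gamma_1)>-\infty$ if there is one, and otherwise put $\gamma_1=\gamma_0$. Take $M_0$ so close to $v$ that $\psi_0(v-M_0)\le\mu_0(\gamma_1)$. Comparison with points of $X_0$ gives $\mu_0(g_0)\le d_0\le\psi_0(v-M_0)$, so all $x_k$ lie in $X_{\gamma_1}$.

Suppose that $g_k\ge\varepsilon>0$ for all $k$. We show that the $M_k$ are both uniformly separated and bounded, which is impossible.

*Separation.* The hypotheses give $\|f'(x_k)\|\le L$ and $\|g'(x_k)\|\ge\eta>0$, with $L,\eta$ independent of $k$. At the minimizer,

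$$\psi_k'(\delta_k)f'(x_k)+\mu_k'(g_k)g'(x_k)=0.$$

Since $\mu_k'(g_k)\ge\mu_k'(\varepsilon)$, (5) yields $L\,\omega(\delta_k)\ge\eta\,\mu_0(\varepsilon)/\varepsilon$. Hence $|\delta_k|\ge c$ for some $c>0$ and all $k$. For $j\ge k$ we have $g_j\le g_k$, so by (3)

$$|M_{j+1}-M_k|=|f_j-M_k|\ge|\delta_k|\ge c.$$

*Boundedness.* If $\hat f(\gamma_1)>-\infty$, then $\hat f(\gamma_1)\le f_k=M_{k+1}\le v$. Otherwise $\hat f(\varepsilon)=-\infty$, so some $y\in X_\varepsilon$ has $f(y)\le M_0$. By (3), $f(y)\le M_k$ implies $M_k-M_{k+1}\le M_k-f(y)$. Thus $f(y)\le M_k\le v$ for all $k$.

This contradiction shows that $g_k\downarrow0$. ∎

**THEOREM 3.** *Assume (H3) for all $k$, and let $f,g$ be convex and continuous on a topological vector space $X$. Then Algorithms A and C converge for every $M_0\le v$.*

*Proof.* If $M_k\le v$, Lemmas 1 and 2 show that both rules are defined and satisfy

$$M_k\le f_k\le M_{k+1}\le v.$$

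For rule C with $g_k>0$, the last inequality is (4) divided by $\psi_k'(\delta_k)$. So $(M_k)$ converges and $\delta_k\to0$. By (4) and (5),

$$\mu_0(g_k)\le\mu_k'(g_k)g_k\le\omega(\delta_k)\,(v-M_0)\to0.\qquad ∎$$

The following examples compare these statements with those of [7].

**Example 1.** Hypothesis (H3) cannot simply be omitted from Theorem 3. Let $X=\mathbb R$, $f(x)=-x$, $g(x)=\max(0,x)$, $\psi_k(t)=|t|$ and $\mu_k(t)=t/2$. From $M_0=-1$, Algorithm A gives $x_k=1$, $M_k=-1$ and $g_k=1$ for all $k$.

**Example 2.** Theorem 5 of [7] assumes that every $X_\gamma$ is connected. For $X=\mathbb R$, $f(x)=x$ and $g(x)=x^2(1-x)^2$, this fails whenever $\gamma<1/16$. Theorem 2 applies with any $\gamma_0\in(0,1/16)$.

**Example 3.** Formula (22) of [7] infers $\psi_k'\le\psi_0'$ on $\mathbb R_+$ from (H4). For $\psi_0(t)=(t^2+t^6)/2$ and $\psi_1(t)=t^4$ we have $\psi_1\le\psi_0$, but $\psi_1'(t)>\psi_0'(t)$ for $1/\sqrt3<t<1$. The bound (5) repairs this step.

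## 4. The Everett Theorem and Multipliers

We finally recover Theorems 1 and 2 of [7], in the notation of Section 2. For a topological space $X$, the assumptions of [7] are:

(A1) Every $X_\gamma$, $\gamma\ge0$, is connected.

(A2) For $\gamma>0$, $X_\gamma$ is the closure of $\{x:g(x)<\gamma\}$.

Both hold when $g$ is convex and continuous on a topological vector space. Continuity of $f$, which enters Theorem 2(i) of [7] through its Theorem 1, is stated explicitly below.

**THEOREM 4.** *Let $f$ be continuous, let $M\le v$, and assume (A1). Then $\bar f\ge M$. If (A2) also holds, $\bar x$ minimizes $f$ over $X_{\bar g}$.*

**THEOREM 5.** *Assume in addition to the hypotheses of Theorem 4 that (H3) holds, $M<v$, and $X$ is a topological vector space. Then $\lambda_0=\psi'(\bar f-M)$ and $\lambda_1=\mu'(\bar g)$ are nonnegative and not both zero. If $f,g$ are Gateaux differentiable, then $\lambda_0f'(\bar x)+\lambda_1g'(\bar x)=0$. If $f,g$ are convex, then $\bar x$ minimizes $\lambda_0f+\lambda_1g$ over $X$.*

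Both proofs use the fact that $J_\gamma=f(X_\gamma)$ is an interval containing a number $\ge M$.

*Proof of Theorem 4.* If $\bar f\ne M$, Lemma 1 shows that $J_{\bar g}$ misses the open interval with centre $M$ and radius $|\bar f-M|$. It therefore lies to the right of that interval, which gives both assertions.

Now let $\bar f=M$. For $\gamma<\bar g$, minimality of $\bar x$ gives $M\notin J_\gamma$, so $f>M$ on $X_\gamma$. If $\bar g>0$, continuity and (A2) give $f\ge M$ on $X_{\bar g}$. If $\bar g=0$, the same conclusion follows from $M\le v$. ∎

*Proof of Theorem 5.* Nonnegativity follows from $\bar f\ge M$. If $\lambda_0=0$, then $\bar f=M<v$, so $\bar g>0$ and $\lambda_1>0$. The differentiable case is the chain rule at the minimizer.

In the convex case, take $z\in X$ and $t\in[0,1]$, and put $\varphi_t=(1-t)\bar f+tf(z)$ and $\beta_t=(1-t)\bar g+tg(z)$. The interval $J_{\beta_t}$ contains a number $\le\varphi_t$ and a number $\ge M$. It therefore meets the closed interval with endpoints $\varphi_t$ and $M$. Consequently

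$$I(\bar x,M)\le\psi(\varphi_t-M)+\mu(\beta_t),$$

with equality at $t=0$. Differentiating there gives $\lambda_0(f(z)-\bar f)+\lambda_1(g(z)-\bar g)\ge0$. ∎

Under (A1) and continuity of $f$, Theorem 4 makes the sequence $(M_k)$ of Algorithm A nondecreasing, hence bounded. In that case the proof of Theorem 2 works with $\gamma_1=\gamma_0$, which is the starting condition used in [7].
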